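\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Value Maximizers --- A Short Proof That\\ Truthful Prices Are Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wilkens, Cavallo, and Niazadeh characterized the single-parameter mechanisms that are truthful almost everywhere for value maximizers: the allocation is monotone, and a bidder pays the least bid that would keep her allocation. We prove both directions in a few lines from one inequality, which says that no bid buys an allocation for less than the threshold bid for that allocation.

The printed statement is not literally true, and we prove it with the repairs it needs. Monotonicity is weak, prices lie between zero and the bid, and the price formula may fail on a null set of bids provided the inequality still holds there. Examples show that each repair is needed. The printed sufficiency direction follows with no added assumption.
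\end{abstract}

\section{Introduction}

The generalized second price (GSP) auction is a standard example of a successful auction in which profit maximizers should not bid their values~\cite{eos,varian}. In 2017, Wilkens, Cavallo, and Niazadeh~\cite{wcn} argued that advertisers are better described by a different objective.

\begin{definition}[Informal]
A {\em value maximizer} takes as many clicks as she can get at a price per click she can afford. She looks at the price again only to break ties.
\end{definition}

For these bidders GSP is truthful, apart from tied bids~\cite{ampp}. The general theorem behind this fact, Theorem~3 of~\cite{wcn}, is the counterpart of Myerson's lemma: in a single-parameter domain, truthfulness amounts to a monotone allocation priced at the least bid that keeps it. We give a shorter proof.

\subsection{One Inequality}

Suppose some bid buys an allocation at a price below every bid that wins that much. Each value in the gap can afford this allocation and does not receive it, so a whole interval of values would lie. A truthful mechanism therefore offers {\em no discounts}.

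This inequality is the lower half of the price formula. The upper half and monotonicity need no argument of their own: they are the incentive constraints themselves, with the price of a deviation replaced by the bid that bounds it. In the other direction, the same inequality rules out every deviation.

The proof in~\cite{wcn} has more parts. For necessity, it traps the price between a supremum over bids that win less and an infimum over bids that win the same, and then extracts monotonicity from a comparison of the two. For sufficiency, it separates three kinds of deviation and appeals to the countability of the discontinuities of a monotone function. We use neither the supremum nor any notion of continuity, and our exceptional set is explicit. Our necessity proof also starts from truthfulness {\em almost everywhere}, as the theorem requires, whereas the earlier one applies the incentive constraint at every value.

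The statement in~\cite{wcn} needs three repairs to be true. Its monotonicity condition must be read weakly. Individual rationality and no positive transfers must be assumed. Finally, a null set of bids may be overcharged, though never discounted. Section~\ref{sec:repairs} justifies each repair with an example. We do not revisit the separate robustness theorem of~\cite{wcn} for super-quasilinear bidders.

\subsection{Related Work}

The closest work is~\cite{wcn}, to which the model and the characterization are due. The only other proof we know, in the companion paper with Taggart~\cite[Theorem~3.1]{wcnt}, is the same argument. Aggarwal et al.~\cite{ampp} observed earlier that GSP is truthful for their maximum price bidders.

Several papers characterize exact truthfulness in neighboring models. Fadaei and Bichler~\cite{fb}, Li et al.~\cite{li}, and Xing et al.~\cite{xing} study value maximizers who do not break ties toward lower prices, which leads to different payment rules. Zhuang et al.~\cite{zhuang} study profit maximizers with return-on-investment (ROI) constraints. Like us, \cite{li,xing,zhuang} obtain monotonicity from the fact that a lower report is always affordable, and our condition~(A) below has a direct analogue in~\cite[Theorems~3.1 and~3.2]{xing}.

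Our remaining tools are standard. Threshold bids are familiar from the quasilinear theory~\cite{myerson,at}, whose proofs Apt and Heering~\cite{ah} have revisited in a similar spirit. We choose a rational number inside a jump, as in the textbook proof that a monotone function has countably many jumps. The contribution here is the arrangement of the proof around one inequality, and the exact statement that results.

\section{Model and Preliminaries}

A deterministic mechanism collects bids in $[0,\infty)$ and gives each bidder a real allocation (her click probability) and a price per click. Fix a bidder $i$ and the other bids $b_{-i}$, and write $x(b)$ and $p(b)$ for her allocation and price when she bids $b$. No regularity of $x$ or $p$ is assumed. Throughout, mechanisms make no positive transfers and are individually rational:
\begin{equation}\label{eq:ir}
0\le p(b)\le b\qquad\text{for every bid } b.
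\end{equation}

\begin{definition}
A {\em simple value maximizer} with value $v>0$ can afford prices up to $v$. She ranks affordable outcomes first by larger allocation and then by lower price, and she never prefers an unaffordable outcome to an affordable one. A value maximizer with {\em ROI constraint} $\gamma\ge0$ is defined in the same way, except that she can afford a price $p$ when $v-p\ge\gamma p$.
\end{definition}

\paragraph{Auctions and Truthfulness}
Call a value $v$ {\em content} if a simple value maximizer with that value strictly prefers no bid to the bid $v$. A mechanism is dominant strategy incentive compatible ({\em DSIC}) if every value is content, for all $i$ and $b_{-i}$. It is {\em DSIC-AE} if, for all $i$ and $b_{-i}$, Lebesgue-almost every value is content. The preferences of the single value $0$ will play no role.

By~\eqref{eq:ir} the truthful outcome is affordable. So, by definition, $v>0$ is content exactly when nothing larger is affordable and nothing equal is cheaper: for every bid $b$,
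\begin{align}
x(b)>x(v)&\ \Longrightarrow\ p(b)>v, \tag{A}\\
x(b)=x(v)&\ \Longrightarrow\ p(b)\ge p(v). \tag{B}
\end{align}

\paragraph{Slot Auctions and GSP}
There are $n$ bidders with weights $\beta_i>0$ and $m$ slots with qualities $\alpha_1>\dots>\alpha_m>0$. Bidder $i$ has allocation $\alpha_j\beta_i$ in slot $j$. GSP fills the slots in decreasing order of the scores $\beta_ib_i$, breaking ties in a fixed order. A winner $i$ pays the next score divided by $\beta_i$ (zero if there is none), which is the infimum of the bids that keep her slot. Losers receive and pay nothing.

\section{GSP Is Truthful Away from Ties}

We begin with the motivating case, where (A) and (B) can be checked at sight.

\begin{theorem}[\cite{ampp,wcn}]
Let bidder $i$ be a value maximizer with value $v>0$ and ROI constraint $\gamma$. In GSP, bidding $w=v/(1+\gamma)$ is optimal whenever $\beta_iw$ differs from all other scores.
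\end{theorem}

\begin{proof}
The constraint $v-p\ge\gamma p$ says $p\le w$, so she has the preferences of a simple value maximizer with value $w$. Let $s_1\ge\dots\ge s_{n-1}$ be the other scores divided by $\beta_i$, and put $s_0=\infty$ and $s_n=0$. Slot $j$ costs $s_j$ whichever bid wins it, and losing costs nothing, so (B) holds. The bid $w$ earns the rank $j$ with $s_{j-1}>w>s_j$. Any better slot costs at least $s_{j-1}>w$, so (A) holds.
\end{proof}

\section{Truthfulness Characterized}

\subsection{Single-Parameter Domains}

In a general domain, the role of the competing scores is played by the {\em threshold} of an allocation level $a\in\mathbb R$,
\[
t(a)=\inf\{z: x(z)\ge a\},\qquad \inf\emptyset=\infty .
\]
The function $t$ is nondecreasing, whether or not $x$ is.

\begin{theorem}\label{thm:main}
A mechanism satisfying~\eqref{eq:ir} is DSIC-AE for simple value maximizers if and only if, for all $i$ and $b_{-i}$:
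\begin{itemize}
\item[{\rm(M)}] {\em (monotonicity)} for almost every $v$, $\ x(z)>x(v)$ only if $z>v$;
\item[{\rm(P)}] {\em (pricing)} for almost every $v$, $\ p(v)=\inf\{z:x(z)=x(v)\}$;
\item[{\rm(N)}] {\em (no discounts)} for every $b$, $\ p(b)\ge t(x(b))$.
\end{itemize}
In that case, {\rm(M)} and {\rm(P)} hold at every content value $v$.
\end{theorem}

Two consequences recover the forms in which the result is stated and used in~\cite{wcn}.

\begin{corollary}\label{cor:main}
{\rm(a)} If $x$ always satisfies {\rm(M)}, in particular if it is nondecreasing, then charging $\inf\{z:x(z)=x(b)\}$ at every bid $b$ is DSIC-AE.

{\rm(b)} A DSIC mechanism satisfying~\eqref{eq:ir} has nondecreasing $x$ and charges this price at every bid.
\end{corollary}

For (a), the price lies in $[0,b]$, and it is at least $t(x(b))$ because it is an infimum over a smaller set. Thus~\eqref{eq:ir} and (N) are automatic. For (b), every value is content.

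\begin{proof}[Proof of Theorem~\ref{thm:main}]
The value $0$ satisfies (M) and (P) by~\eqref{eq:ir}, so consider only $v>0$. Where (M) holds, bids that win more than $x(v)$ lie above $v$, so the infimum in (P) is $t(x(v))$.

\medskip\noindent{\em Necessity.}
If $p(b)<t(x(b))$, then every $v$ strictly between these numbers has $x(v)<x(b)$ and $p(b)<v$, so (A) fails on an interval. Hence (N) holds. Now let $v$ be content. Since $b\ge p(b)$, (A) gives (M) at $v$, and (B) gives ``$\le$'' in (P). The reverse inequality is (N).

\medskip\noindent{\em Sufficiency.}
Almost every $v$ satisfies (M) and (P) and lies outside the countable set $t(\mathbb Q)$. Fix such a $v$. Since $p(v)=t(x(v))$, (N) gives (B). For (A), pick a rational $q$ with $x(v)<q<x(b)$. Then $t(q)\ge v$ by (M), and $t(q)\ne v$, so (N) gives
\[
p(b)\ \ge\ t(x(b))\ \ge\ t(q)\ >\ v. \qedhere
\]
\end{proof}

\begin{remark}
The same proof applies when values and bids range over any interval $T\subseteq[0,\infty)$, with $\inf T$ in place of $0$ in~\eqref{eq:ir}.
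\end{remark}

\subsection{Why the Repairs Are Needed}\label{sec:repairs}

Theorem~3 of~\cite{wcn} has ``if and only if'' where (M) has ``only if.'' It puts no quantifier on the price formula and lists neither~\eqref{eq:ir} nor (N). Its sufficiency direction is contained in Corollary~\ref{cor:main}(a). The following one-bidder examples show that its necessity direction cannot be kept verbatim.

\begin{example}[Monotonicity is weak]
Post a price: let $x(b)=p(b)=0$ for $b<1$ and $x(b)=p(b)=1$ for $b\ge1$. This is DSIC, yet every $v$ has some $z>v$ with $x(z)=x(v)$. The proof in~\cite{wcn} itself speaks of nondecreasing rules, so the weak reading is evidently the intended one.
\end{example}

\begin{example}[Prices must be bounded]
Give the same allocation at the same price $c$ whatever the bid. This is DSIC for every $c$, while the formula demands $c=0$. Taking $c=1$ and $c=-1$ shows that neither half of~\eqref{eq:ir} can be dropped. The proof in~\cite{wcn} tacitly uses both halves.
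\end{example}

\begin{example}[Null sets of bids matter]
In the posted price, raise $p(2)$ to $3/2$. Only the value $2$ wants to lie, so the mechanism is DSIC-AE although the formula fails at $2$. Now lower $p(2)$ to $1/2$ instead. Conditions (M) and (P) still hold, but every value in $[1/2,1)$ gains by bidding $2$. Thus requiring the formula at every bid is not necessary, and requiring it at almost every bid is not sufficient. Condition (N) closes this gap.
\end{example}

\subsection{The Folk Definition of GSP}

The characterization is used in~\cite{wcn} to justify a definition of GSP beyond slot auctions. That application follows as well. Let $x_k(o)$ denote bidder $k$'s allocation in an outcome $o$.

\begin{corollary}
Suppose that, at every bid profile, a mechanism selects an outcome $o$ maximizing $\sum_k b_kx_k(o)$. Charging each bidder the infimum of the bids that keep her allocation is DSIC-AE. Any DSIC-AE prices satisfying~\eqref{eq:ir} agree with these at almost every $b_i$, for all $i$ and $b_{-i}$.
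\end{corollary}

\begin{proof}
Compare the outcomes chosen when $i$ bids $z$ and $v$. Adding the two optimality inequalities gives $(v-z)(x(v)-x(z))\ge0$, so $x$ is nondecreasing. Apply Corollary~\ref{cor:main}(a) for the first claim and (P) for the second.
\end{proof}

\section{Conclusion}

In a truthful mechanism for value maximizers satisfying~\eqref{eq:ir}, every price is caught between a threshold and a bid:
\[
t(x(b))\ \le\ p(b)\ \le\ b .
\]
The upper bound turns the incentive constraints into conditions on the allocation rule and a cap on the price. The lower bound makes the cap exact and, outside a countable set of values, turns those conditions back into the incentive constraints.

\end{document}
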